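\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ord}{ord}

\begin{document}
\title[Lower Bounds on White-Type Equations]{Exponential Lower Bounds on White-Type Equations for the Efficient Markovian Returns of a Vector-Valued Markov Decision Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mifrani showed that White's vector extension of the Bellman equations yields the efficient returns of history-dependent, rather than Markovian, deterministic policies. We ask whether the equations can be corrected without changing the policy space. We allow any finite sequence of sets built from the rewards by unions, Minkowski sums, linear combinations and passage to the efficient subset, and we count its operations. Consider processes with $n\geq2$ states, $k\geq2$ actions, $N\geq3$ epochs, time-dependent data, no terminal reward, and two criteria of which one is the negative of the other. For almost all of these, a system whose unknowns are sets of vectors, as White's are, needs at least $k^{1+n(N-3)}-1$ unions to produce the efficient Markovian returns from one initial state. Exhaustive search over all decision rules but the last attains this bound to within $n(k-1)$. If the unknowns are sets of tuples of fewer than $n$ vectors, the number of operations is still at least a fraction, depending only on $n$ and $k$, of the number of policies. With $n$-tuples it is linear in $N$. For unknowns of White's kind, we also prove an exponential bound for a stationary two-state process with a transcendental discount factor.
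\end{abstract}

\maketitle

\section{Introduction}

The set-valued equations of \citet{white1982} were long taken to give the Pareto efficient returns of Markovian deterministic policies, and algorithms continue to be built on them \citep{mandow}. Anas Mifrani refuted this belief with a process of two states and four epochs \citep{mifrani}. He proved that the equations are valid for at most three epochs and for deterministic dynamics, and that in general they give the efficient returns of policies which remember past states. His corrective thus keeps the equations and changes the policies. A decision maker who is confined to Markovian policies needs a corrective of the opposite sort. One might hope to obtain it by adding auxiliary unknowns, by changing the coefficients, or by arranging the unions and sums in another order.

The purpose of this paper is to determine what such a corrective must cost. In Section 2 we define a class of systems of equations that allows all of these changes. The unknowns are sets of tuples of vectors, and the greatest length of a tuple is called the width; White's equations have width one. Suppose there are $n\geq2$ states, $k\geq2$ actions and $N\geq3$ epochs. For almost every time-dependent model with two opposite criteria and no terminal reward, we shall prove the following about systems that yield the efficient Markovian returns from a given state.
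\begin{enumerate}
\item At width one, the least possible number of unions lies between $k^{1+n(N-3)}-1$ and $k^{1+n(N-3)}-1+n(k-1)$ (Section 3). It is therefore exponential in $n$ as soon as $N=4$. Mifrani's three-epoch result cannot be extended by a single epoch with any system of width one and polynomial size.
\item At every width less than $n$, the number of operations is at least $k^{-36n^4}$ times the number of policies, and so has order $k^{nN}$ for fixed $n$ and $k$. At width $n$, $O(k^nN)$ operations suffice (Section 4).
\end{enumerate}
Section 5 returns to Mifrani's counterexample. Its transition law admits a corrective of width one and size $O(N^2)$. After one row of the law is changed, width one requires exponential size, even for stationary rewards discounted by a transcendental factor. None of these results rests on a complexity-theoretic conjecture.

Other work has gone around the difficulty. \citet{mifraninoll} use vector linear programming to find the deterministic policies that are efficient among randomized ones, and \citet{feinstein} develop a set-valued Bellman principle for randomized Markovian policies. \citet{mss} carry out dynamic programming on whole return functions. In our terms this has width $n$, and our second result shows that the width cannot be lowered without losing the linear dependence on $N$. Achievability by deterministic stationary policies is NP-complete \citep{cmh,delgrange}, but hardness of that kind does not bound the number of set operations, since one operation may act on very large sets. Nor can our bounds be deduced from the cardinality of the answer. In the models we use, White's short system computes a superset of it.

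The closest methods come from the theory of monotone circuits. Circuits of unions and Minkowski sums are a standard model of pure dynamic programming \citep{juknaseiwert,jukna,kluk}, and sets containing no large sumset are known to be hard for them \citep{schnorr,gashkov}. Our counting arguments adapt this idea, and our use of rank across a cut in time follows \citet{nisan}. The sumset bounds do not apply directly, because White's equations also multiply sets by real numbers, so that one unknown can be reused at many scales. We must accordingly control all affine copies of a set of returns. To our knowledge, no lower bound on correctives to White's equations has been given before.

We follow the notation of \citet{mifrani}. The states form a set $S=\{s_1,\dots,s_n\}$, and the same set $A$ of $k$ actions is available in each. Throughout, $n,k\geq2$ and $N\geq3$. At an epoch $t<N$, action $a$ in state $s$ earns $R_t(s,a)\in\mathbb R^m$ and leads to $j$ with probability $p_t(j|s,a)$. The terminal reward is $R_N(s)$. A policy will always be Markovian and deterministic, that is, a sequence $\pi=(d_1,\dots,d_{N-1})$ of maps from $S$ to $A$. Its returns are given by $u_N^\pi(s)=R_N(s)$ and
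\begin{equation}\label{eq:return}
u_t^\pi(s)=R_t(s,d_t(s))+\sum_{j\in S}p_t(j|s,d_t(s))\,u_{t+1}^\pi(j).
\end{equation}
Let $V_t(s)$ be the set of all the $u_t^\pi(s)$. Write $e(X)$ for the set of maximal elements of $X$ in the componentwise order, and $X\oplus Y=\{x+y\mid x\in X,\ y\in Y\}$. White's equations are $U_N(s)=\{R_N(s)\}$ and
\begin{equation}\label{eq:white}
U_t(s)=e\Biggl(\bigcup_{a\in A}\biggl(\{R_t(s,a)\}\oplus\bigoplus_{j\in S}p_t(j|s,a)\,U_{t+1}(j)\biggr)\Biggr).
\end{equation}
The set we wish to compute, and which $U_1(s_1)$ need not equal, is $e(V_1(s_1))$.

\section{White Systems and Two Correctives}

A \emph{White system} is a sequence $X_1,\dots,X_\ell$ of finite nonempty sets $X_g\subseteq(\mathbb R^m)^{q_g}$. Each is defined by an equation of one of the following forms, with $h,i<g$ and with matching dimensions:
\begin{itemize}
\item[(a)] $X_g=\{x\}$, where each of the $q_g$ vectors in $x$ is a real linear combination of rewards of the model;
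\item[(b)] $X_g=X_h\cup X_i$;
\item[(c)] $X_g=X_h\oplus X_i$;
\item[(d)] $X_g=CX_h$, where $C$ is a real $q_g\times q_h$ matrix, acting by $(Cx)_\alpha=\sum_\beta C_{\alpha\beta}x_\beta$;
\item[(e)] $X_g=e(X_h)$.
\end{itemize}
The system has \emph{size} $\ell$ and \emph{width} $\max_g q_g$. It is a \emph{corrective} for the model if $q_\ell=1$ and $X_\ell=e(V_1(s_1))$. The equations \eqref{eq:white} form a White system of width one and size $O(n^2kN)$.

The definition is meant to be generous. An unknown may be used any number of times, and the equations need not follow the order of the epochs. The coefficients may be negative, and the whole system may be tailored to the probabilities and rewards of a single model.

We first record the two correctives against which our lower bounds will be measured. Neither idea is new. The first is dynamic programming on return functions, as in \citet{mss}. The second applies Mifrani's argument for $N=3$ to the last decision rule and enumerates the others.

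\begin{proposition}\label{prop:upper}
Every model has a corrective of width $n$ and size $O(k^nN)$. It also has a corrective of width one with $k^{1+n(N-3)}-1+n(k-1)$ unions and size $O(nk^{1+n(N-3)})$.
\end{proposition}

\begin{proof}
For $d:S\to A$, let $R_t^d=(R_t(s,d(s)))_{s\in S}$, and let $P_t^d$ be the transition matrix of $d$ at epoch $t$. Put
\[
G_N=\{(R_N(s))_{s\in S}\},\qquad G_t=e\Bigl(\bigcup_d\bigl(\{R_t^d\}\oplus P_t^dG_{t+1}\bigr)\Bigr).
\]
If $e$ were omitted, $G_t$ would be the set of all tuples $(u_t^\pi(s))_{s\in S}$, by \eqref{eq:return}. Call $\{y\mid y\leq x\text{ for some }x\in X\}$ the \emph{lower set} of $X$. For finite $X$, it determines $e(X)$ and is also the lower set of $e(X)$. Unions, sums and nonnegative matrices preserve equality of lower sets. Hence projecting $G_1$ on its $s_1$-component and applying $e$ gives $e(V_1(s_1))$.

For the second corrective, form each $V_{N-1}(j)$ as a union of $k$ singletons, using $n(k-1)$ unions in all. There are $k^{1+n(N-3)}$ choices of $\sigma=(d_1(s_1),d_2,\dots,d_{N-2})$. Each determines the expected reward $c_\sigma$ earned before epoch $N-1$ and the distribution $\mu_\sigma$ of the state at that epoch. The actions $d_{N-1}(j)$ can be chosen independently of one another, so
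\[
V_1(s_1)=\bigcup_\sigma\Bigl(\{c_\sigma\}\oplus\bigoplus_{j\in S}\mu_\sigma(j)V_{N-1}(j)\Bigr).
\]
It remains to apply $e$.
\end{proof}

We now describe the hard models. Call a model \emph{opposed} if $m=2$, $R_N=0$ and
\[
R_t(s,a)=(r_t(s,a),-r_t(s,a))
\]
for some reals $r_t(s,a)$. Larger $m$ can be accommodated by appending zero components. Write $u_1^\pi(s_1)=(f^\pi,-f^\pi)$, and let $V\subset\mathbb R$ be the set of all the $f^\pi$.

Every vector occurring in a White system for an opposed model has the form $(y,-y)$. Distinct tuples are therefore incomparable, and $e$ changes nothing. Deleting the equations of type (e) and keeping first components, we obtain from a corrective a \emph{scalar system} for $V$. By this we mean a sequence of sets $X_g\subset\mathbb R^{q_g}$, formed from singletons by (b), (c) and (d), whose last member is $V$. Its size, width and number of unions are no greater than before. It suffices, then, to prove lower bounds for scalar systems.

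An opposed model is \emph{generic} if the numbers $r_t(s,a)$ and $p_t(j|s,a)$, $j\neq s_n$, are algebraically independent over $\mathbb Q$. Almost every opposed model is generic in the sense of Lebesgue measure, and a generic model has positive transition probabilities.

A \emph{node} is the pair $(1,s_1)$ or a pair $(t,s)$ with $2\leq t<N$. Only decisions at nodes affect $f^\pi$, so from now on we identify a policy with a map from the nodes to $A$. There are $k^{1+n(N-2)}$ policies. Let $\mu_t^\pi(s)$ be the probability that $\pi$, started at $s_1$, occupies $s$ at epoch $t$. Define $x^\pi(t,s,a)$ to be $\mu_t^\pi(s)$ if $\pi(t,s)=a$, and $0$ otherwise. Then
\begin{equation}\label{eq:linear}
f^\pi=\sum_{(t,s),\,a}x^\pi(t,s,a)\,r_t(s,a).
\end{equation}
In a generic model the $r_t(s,a)$ are algebraically independent over the field $\mathbb F$ generated by the transition probabilities. Thus $f^\pi$ determines $x^\pi$, which determines $\pi$, and $|V|=k^{1+n(N-2)}$.

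\section{On Exhaustive Search as a Corrective of Width One}

A system of width one can save unions by reusing a large set or by adding two sets. The first lemma bounds what can be done when neither opportunity arises. It extends the sumset argument of \citet{schnorr} and \citet{gashkov} to systems with real multipliers.

\begin{lemma}\label{lem:count}
Let $V\subset\mathbb R$ be finite and let $K\geq1$. Suppose that
\begin{itemize}
\item[(i)] every affine bijection of $\mathbb R$ other than the identity maps at most $K$ elements of $V$ into $V$;
\item[(ii)] if $B\oplus B'\subseteq V$ and $|B|,|B'|\geq2$, then $|B\oplus B'|\leq K$.
\end{itemize}
Then every scalar system of width one for $V$ has at least $|V|/K-1$ unions.
\end{lemma}

\begin{proof}
We may assume $|V|>K$. Call an index $g$ \emph{heavy} if $|X_g|>K$ and some affine bijection $\varphi_g$ maps $X_g$ into $V$. By (i), $\varphi_g$ is unique. Put $T_g=\varphi_g(X_g)$. The last index $\ell$ is heavy, and $T_\ell=V$.

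Let $g$ be heavy; then $X_g$ is not a singleton. If $X_g$ is a multiple of $X_h$, then $h$ is heavy and $T_h=T_g$. If $X_g$ is a sum, then by (ii) one summand is a singleton, so the other, $X_h$, is heavy with $T_h=T_g$. In both cases draw an arrow from $g$ to $h$. If $X_g$ is a union, draw an arrow to each operand $h$. Either $h$ is heavy and $\varphi_h=\varphi_g$, or $|X_h|\leq K$. In the latter case call the arrow \emph{terminal} and label it with $\varphi_g(X_h)$.

Consider the heavy indices reachable from $\ell$ along arrows. Suppose $u$ of them are unions and $z$ are not. They emit $2u+z$ arrows, and each of them except $\ell$ receives at least one. At most $u+1$ of these arrows are therefore terminal. By induction on $g$, each $T_g$ is covered by the labels of the terminal arrows reachable from $g$. Hence $|V|\leq(u+1)K$.
\end{proof}

For the rest of this section the model is generic. Let $\mathbb F_t$ be the field generated by the transition probabilities of epochs $1,\dots,t$, with $\mathbb F_0=\mathbb Q$, so that $\mu_t^\pi(s)\in\mathbb F_{t-1}$. A single state probability turns out to reveal all earlier decisions.

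\begin{lemma}\label{lem:prefix}
Let $2\leq t<N$, $s\in S$ and $\lambda\in\mathbb F_{t-2}$. If $\lambda\mu_t^\pi(s)=\mu_t^{\pi'}(s)$, then $\lambda=1$, and $\pi$ and $\pi'$ agree before epoch $t$.
\end{lemma}

\begin{proof}
Summing over the nodes $(t-1,j)$, we have
\[
\mu_t^\pi(s)=\sum_j\mu_{t-1}^\pi(j)\,p_{t-1}(s|j,\pi(t-1,j)),
\]
and likewise for $\pi'$. For fixed $s$, including $s=s_n$, the numbers $p_{t-1}(s|j,a)$ are linearly independent over $\mathbb F_{t-2}$. The coefficients $\mu_{t-1}^\pi(j)$ and $\mu_{t-1}^{\pi'}(j)$ are positive elements of that field. It follows that $\pi$ and $\pi'$ agree at epoch $t-1$, and that $\lambda\mu_{t-1}^\pi(j)=\mu_{t-1}^{\pi'}(j)$ for all $j$. Summation over $j$ gives $\lambda=1$. If $t>2$, repeat the argument with $t-1$.
\end{proof}

We shall study the equation
\begin{equation}\label{eq:parallel}
\lambda(x^\pi-x^\rho)=x^{\pi'}-x^{\rho'},\qquad\lambda>0.
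\end{equation}
At a node $(t,s)$ where $\pi$ and $\rho$ differ, the left side has one positive and one negative coordinate. So has the right side, which forces $\pi'$ and $\rho'$ to differ there too. Comparing the positive coordinates, we find that \eqref{eq:parallel} implies
\begin{equation}\label{eq:sign}
\lambda\mu_t^\pi(s)=\mu_t^{\pi'}(s)\quad\text{whenever }\pi(t,s)\neq\rho(t,s).
\end{equation}

\begin{lemma}\label{lem:rigid}
If \eqref{eq:parallel} holds and $\pi$ and $\rho$ differ at two or more epochs, then $\pi'=\pi$ and $\rho'=\rho$.
\end{lemma}

\begin{proof}
Let $t_1<t_2$ be two such epochs. By \eqref{eq:sign} at $t_1$, we have $\lambda\in\mathbb F_{t_1-1}\subseteq\mathbb F_{t_2-2}$. By \eqref{eq:sign} at $t_2$ and Lemma \ref{lem:prefix}, $\lambda=1$ and $\pi'$ agrees with $\pi$ before $t_2$. We may now rewrite \eqref{eq:parallel} as $x^\pi-x^{\pi'}=x^\rho-x^{\rho'}$.

Suppose $\pi$ and $\pi'$ differ at a node $(t,s)$, so that $t\geq t_2$. Applying \eqref{eq:sign} to the rewritten equation gives $\mu_t^\pi(s)=\mu_t^\rho(s)$. By Lemma \ref{lem:prefix}, $\pi$ and $\rho$ agree before $t$, which is false at $t_1$. Thus $\pi'=\pi$, and then $\rho'=\rho$.
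\end{proof}

We can now show that the second corrective of Proposition \ref{prop:upper} wastes at most $n(k-1)$ unions.

\begin{theorem}\label{thm:one}
For a generic opposed model, every corrective of width one has at least $k^{1+n(N-3)}-1$ unions.
\end{theorem}

\begin{proof}
It suffices to verify (i) and (ii) of Lemma \ref{lem:count} with $K=k^n\geq4$. Call a set of policies a \emph{block} if its members agree outside one epoch. A block has at most $K$ members. If any two members of a set differ at exactly one epoch, the set is a block: were $\rho$ and $\sigma$ to differ from $\pi$ at different epochs, they would differ from each other at both.

For (i), let $\varphi(y)=\lambda y+c$, with $\lambda\neq0$, not be the identity. Let $E$ be the set of policies $\pi$ such that $\varphi(f^\pi)=f^{\pi'}$ for some policy $\pi'$, and suppose $|E|>K$. Take distinct $\pi_1,\pi_2,\pi_3\in E$. The vectors $x^{\pi_i}$ are not collinear, because a proper convex combination of two of them has two positive coordinates at some node. By \eqref{eq:linear}, $f^{\pi_1}-f^{\pi_2}$ and $f^{\pi_1}-f^{\pi_3}$ are nonproportional linear forms in the polynomial ring $\mathbb F[r]$. Unique factorization, applied to
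\[
(f^{\pi_1}-f^{\pi_2})(f^{\pi_1'}-f^{\pi_3'})=(f^{\pi_1}-f^{\pi_3})(f^{\pi_1'}-f^{\pi_2'}),
\]
shows that $f^{\pi_1}-f^{\pi_2}$ divides $f^{\pi_1'}-f^{\pi_2'}$. Hence $\lambda\in\mathbb F$. Comparing coefficients, we obtain $\lambda(x^\pi-x^\rho)=x^{\pi'}-x^{\rho'}$ for all $\pi,\rho\in E$.

Since $E$ is not a block, it contains $\pi$ and $\rho$ that differ at two or more epochs. If $\lambda>0$, Lemma \ref{lem:rigid} says that $\varphi$ fixes two points, which is impossible. So $\lambda<0$. The lemma, with $\pi'$ and $\rho'$ interchanged, then shows that $\varphi$ exchanges the returns of every such pair. Any further member of $E$ must therefore differ from $\pi$ at only one epoch, and from $\rho$ at only one epoch. At most two policies do so. Thus $|E|\leq4$, a contradiction.

For (ii), associate with $(b,b')\in B\times B'$ the policy whose return is $b+b'$. Take $\tilde b\neq b$ in $B$ and $\tilde b'\neq b'$ in $B'$. Let $\pi,\rho,\pi',\rho'$ correspond to $(b,b')$, $(\tilde b,b')$, $(b,\tilde b')$, $(\tilde b,\tilde b')$. Then
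\[
x^\pi-x^\rho=x^{\pi'}-x^{\rho'}\qquad\text{and}\qquad x^\pi-x^{\pi'}=x^\rho-x^{\rho'}.
\]
As $\pi$ equals neither $\rho$ nor $\pi'$, Lemma \ref{lem:rigid} shows that it differs from $\rho$ at a single epoch $t$, and from $\pi'$ at a single epoch $t'$. By \eqref{eq:sign}, applied to the second equation, $\mu_{t'}^\pi(s)=\mu_{t'}^\rho(s)$ for some $s$. Hence $t\geq t'$, by Lemma \ref{lem:prefix} if $t'\geq2$ and trivially otherwise. By symmetry, $t=t'$.

Thus all moves from a given point of the grid $B\times B'$, along its row or along its column, alter the policy at one and the same epoch. A move alters the same epoch as its reverse, and the moves connect the grid. All the associated policies therefore lie in one block, which proves (ii).
\end{proof}

\section{Correctives of Width Less Than the Number of States}

White's equations fail because they keep separate sets for different states, and so forget which returns belong to the same policy. It is natural to try a partial remedy, keeping the returns jointly for a few states or for a few mixtures of states. We shall see that, for fixed $n$ and $k$, any width less than $n$ gains at most a constant factor over exhaustive search.

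Say that a matrix is \emph{injective} if its entries are pairwise distinct. The main step is to show that a large injective matrix of returns has rank greater than $n$, however the policies are arranged in it. The size required does not depend on $N$.

\begin{lemma}\label{lem:rank}
Let the model be generic and opposed, and let $K=k^{2n^3}$. Every injective $K\times K$ matrix with entries in $V$ has rank at least $n+1$.
\end{lemma}

\begin{proof}
Suppose that $(f^{\pi_{ij}})$ is injective and has rank at most $n$. Its minors of order $n+1$ are integer polynomials in algebraically independent parameters, so they vanish identically. Consequently:
\begin{itemize}
\item[$(*)$] in \emph{every} scalar model with the same states, actions and horizon, and with zero terminal reward, the matrix of returns of the policies $\pi_{ij}$ has rank at most $n$.
\end{itemize}
We shall construct a model that violates $(*)$.

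\smallskip
\emph{Step 1: on a large submatrix, each decision depends on the row alone or on the column alone.}
For a node $\nu$ and an action $a$, let $E_{\nu,a}$ be the $0$--$1$ matrix indicating that $\pi_{ij}(\nu)=a$. Fix $s\in S$, and apply $(*)$ to models in which every transition leads to $s$. This shows that any linear combination of the $E_{\nu,a}$, with $\nu$ among $(1,s_1),(2,s),\dots,(N-1,s)$, has rank at most $n$. Hence any linear combination of all the $E_{\nu,a}$ has rank at most $n^2$. Also, each $E_{\nu,a}$ has rank at most $n$, and so has at most $2^n$ distinct rows and at most $2^n$ distinct columns.

Start with $I_0=J_0=\{1,\dots,K\}$. Suppose that, on $I_{l-1}\times J_{l-1}$, some $E_{\nu,a}$ is neither a function of $i$ alone nor a function of $j$ alone. Call it $E_l$. Let $I_l\subseteq I_{l-1}$ be a largest set of indices of identical rows of $E_l$, and let $J_l\subseteq J_{l-1}$ be a largest set of indices of identical columns. Each such step divides the sizes of the two sets by at most $2^n$.

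We claim that there are at most $n^2$ steps. Otherwise put $b=n^2+1$, choose $i_*\in I_b$ and $j_*\in J_b$, and define
\[
(\Delta E)_{ij}=E_{ij}-E_{ij_*}-E_{i_*j}+E_{i_*j_*}.
\]
The map $\Delta$ is linear. It does not increase rank, since it multiplies $E$ on the left and on the right by fixed matrices. If $\Delta E_l$ vanished on $I_{l-1}\times J_{l-1}$, then $E_l$ would there be the sum of a function of $i$ and a function of $j$, both nonconstant, and would take at least three values. We may therefore choose $(i_l,j_l)\in I_{l-1}\times J_{l-1}$ with $(\Delta E_l)_{i_lj_l}\neq0$. On the other hand, $(\Delta E_l)_{ij}=0$ whenever $i\in I_l$ or $j\in J_l$.

It follows that the $b\times b$ matrix $D_l=((\Delta E_l)_{i_\alpha j_\beta})_{\alpha,\beta}$ vanishes outside its leading $l\times l$ corner, and that $(D_l)_{ll}\neq0$. The coefficient of $z_1\cdots z_b$ in $\det(\sum_l z_lD_l)$ is then $\prod_l(D_l)_{ll}\neq0$. Indeed, $z_1$ must be taken from position $(1,1)$, then $z_2$ from position $(2,2)$, and so on. Some linear combination of the $E_l$ thus has rank at least $b>n^2$. This contradiction proves the claim.

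The procedure therefore stops at sets $I$ and $J$, each of size at least $K/2^{n^3}\geq k^{2n^2}$. On $I\times J$, it cannot happen that $E_{\nu,a}$ is a nonconstant function of $i$ while $E_{\nu,a'}$ is a nonconstant function of $j$, for then $a\neq a'$ and both would equal $1$ at some position. So each $\pi_{ij}(\nu)$ depends on $i$ alone, in which case we call $\nu$ a \emph{row node}, or else on $j$ alone, in which case we call it a \emph{column node}. The policy $\pi_{ij}$ combines an assignment of actions to the row nodes, determined by $i$, with an assignment to the column nodes, determined by $j$. By injectivity, there are $|I|$ distinct assignments of the first kind and $|J|$ of the second.

\smallskip
\emph{Step 2: the two kinds of assignments can be separated in time.}
Put $Q=k^n$. Among more than $Q^{h-1}$ assignments to a given set of nodes, there are $\sigma_0,\dots,\sigma_h$ with the following property: if $t_l$ is the first epoch at which $\sigma_l$ differs from $\sigma_0$, then $t_1<\dots<t_h$. This is clear for $h=1$. For $h>1$, split the assignments according to their actions at the first epoch where they do not all agree. There are at most $Q$ classes. Take $\sigma_1$ outside a largest class, and find the others inside it by induction.

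Apply this with $h=2n$ to the row assignments and to the column assignments. We obtain $\sigma_0,\dots,\sigma_{2n}$ with epochs $t_l$, and $\tau_0,\dots,\tau_{2n}$ with epochs $t_l'$. Rank is invariant under transposition, so we may assume $t_n\leq t_n'$, whence $t_n<t_{n+1}'$. Keep $\sigma_0,\dots,\sigma_n$ and $\tau_0,\tau_{n+1},\dots,\tau_{2n}$, and rename the latter $\tau_0,\dots,\tau_n$. We can now choose row nodes $\nu_1,\dots,\nu_n$, followed by column nodes $\nu_1',\dots,\nu_n'$, at $2n$ strictly increasing epochs, such that for $1\leq l\leq n$,
\begin{align*}
\sigma_l(\nu_l)&\neq\sigma_0(\nu_l), & \sigma_l(\nu_h)&=\sigma_0(\nu_h)\quad(h<l),\\
\tau_l(\nu_l')&\neq\tau_0(\nu_l'), & \tau_l(\nu_h')&=\tau_0(\nu_h')\quad(h<l).
\end{align*}

\smallskip
\emph{Step 3: the model.}
At each epoch, label the states bijectively by $1,\dots,n$. Do this so that $(1,s_1)$ and all the $\nu_h$ have label $n$, and $\nu_h'$ has label $h$. Let the transitions be deterministic and preserve the label, except that for $h<n$ the action $\sigma_h(\nu_h)$ at $\nu_h$ leads to label $h$. Give reward $1$ to the action $\sigma_n(\nu_n)$ at $\nu_n$ and, for each $h$, to the action $\tau_h(\nu_h')$ at $\nu_h'$. All other rewards are zero.

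For $1\leq h\leq n$ and $0\leq l\leq n$, let $B_{hl}$ be $1$ if $\tau_l(\nu_h')=\tau_h(\nu_h')$, and $0$ otherwise. Under $\sigma_h$ with $1\leq h<n$, the process moves to label $h$ at $\nu_h$ and remains there. Under $\sigma_0$ and $\sigma_n$ it keeps label $n$. The policy combining $\sigma_h$ with $\tau_l$ therefore has return
\[
B_{nl}\quad(h=0),\qquad B_{hl}\quad(1\leq h<n),\qquad 1+B_{nl}\quad(h=n).
\]
The row space of this matrix of returns contains the $n$ rows of $B$ and the all-ones row. Column $0$ of $B$ is zero, and the other columns form a triangular matrix with unit diagonal. The rank is thus $n+1$, contrary to $(*)$.
\end{proof}

The next lemma describes arrays of small rank that have no large injective submatrix. A \emph{rectangle} in a Cartesian product is a product of subsets of the two factors.

\begin{lemma}\label{lem:cover}
Let $K\geq2$, let $X\subseteq\mathbb R^q$, and let $\Phi$ be a set of affine functions from $\mathbb R^q$ to $\mathbb R$. Suppose the array $(\varphi(x))_{\varphi\in\Phi,\,x\in X}$ has no injective $K\times K$ submatrix. Then $\Phi\times X$ is covered by at most $K^{3(2q+1)}$ rectangles, on each of which $\varphi(x)$ depends on $\varphi$ alone or on $x$ alone.
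\end{lemma}

\begin{proof}
We may assume that both sets are nonempty. We prove the bound $K^{3\delta}$ by induction on $\delta=\dim\aff\Phi+\dim\aff X\leq2q+1$. If $\varphi(x)$ depends on only one of its arguments, as it does when $\delta=0$, one rectangle suffices. Otherwise, it is enough to show that $\Phi$ or $X$ is covered by $K^3$ proper affine subspaces of its affine hull, since the induction hypothesis then applies to each piece. Suppose that neither is.

The members of $\aff\Phi$ that are constant on $X$ form a proper, possibly empty, affine subspace. So do those that agree on $X$ with a given function. We can therefore choose $\varphi_1,\dots,\varphi_K\in\Phi$ that are nonconstant and pairwise different on $X$. Now choose $x_1,\dots,x_K\in X$ in succession. At each step avoid the sets $\{\varphi_\alpha=\varphi_\beta\}$ with $\alpha\neq\beta$, and the sets $\{\varphi_\alpha=v\}$ with $v$ an entry of an earlier column. These cut out at most $K^2+K^2(K-1)=K^3$ proper affine subspaces of $\aff X$, so the choice is possible. The matrix $(\varphi_\alpha(x_\beta))$ is injective, a contradiction.
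\end{proof}

It remains to charge each return to one equation. Arguments of this sort are familiar for monotone circuits \citep{jukna,kluk}; Lemma \ref{lem:cover} lets us carry one out in the presence of linear maps.

\begin{theorem}\label{thm:width}
For a generic opposed model, every corrective of width less than $n$ has size at least
\[
k^{-36n^4}\,k^{1+n(N-2)}.
\]
\end{theorem}

\begin{proof}
Let $X_1,\dots,X_\ell$ be a scalar system for $V$ of width less than $n$. Put $K=k^{2n^3}$ and $L=K^{6n}$. Let $\Phi_g$ be the set of affine functions that map $X_g$ into $V$. The array of values on $\Phi_g\times X_g$ has rank at most $q_g+1\leq n$. By Lemma \ref{lem:rank}, it has no injective $K\times K$ submatrix. Cover it by fewer than $L$ rectangles as in Lemma \ref{lem:cover}, and for $g=\ell$ add the rectangle $\{\mathrm{id}\}\times V$. Call one of these an \emph{$x$-rectangle} if the value on it depends on $x$ alone, and a \emph{$\varphi$-rectangle} otherwise. On a $\varphi$-rectangle the value depends on $\varphi$ alone.

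Charge $v\in V$ to the least $g$ such that $v=\varphi(x)$ for a pair $(\varphi,x)$ in an $x$-rectangle of $g$. The added rectangle ensures that such a $g$ exists. We claim that at most $L^3$ values are charged to any $g$.

If $X_g$ is a singleton, each $x$-rectangle supplies at most one value.

If $X_g$ is a union or a linear image, write $x=Cy$ with $y$ in an operand $X_h$, where $C$ is the identity in the case of a union. The pair $(\varphi\circ C,y)$ belongs to $\Phi_h\times X_h$ and has value $v$. By the minimality of $g$, it lies in a $\varphi$-rectangle of $h$. If another charged value $\varphi'(Cy')$ leads to the same operand and the same two rectangles, then
\[
\varphi(Cy)=\varphi(Cy')=\varphi'(Cy'),
\]
using first the rectangle of $h$ and then that of $g$. So at most $2L^2\leq L^3$ values are charged to $g$.

If $X_g=X_h\oplus X_i$, write $x=y+z$ with $y\in X_h$ and $z\in X_i$. For the same reason as before, the pairs $(\varphi(\cdot+z),y)$ and $(\varphi(y+\cdot),z)$ lie in $\varphi$-rectangles of $h$ and $i$. If another charged value $\varphi'(y'+z')$ leads to the same three rectangles, then $\varphi(y'+z)=\varphi(y+z)=\varphi(y+z')$. Since $\varphi$ is affine, $\varphi(y'+z')=\varphi(y+z)$. The rectangle of $g$ gives $\varphi(y'+z')=\varphi'(y'+z')$, so the two values coincide. This proves the claim.

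Therefore $|V|\leq\ell L^3=\ell\,k^{36n^4}$.
\end{proof}

Algebraic independence was convenient in these proofs, but the two theorems do not depend on the data being irrational.

\begin{corollary}
Fix $n$, $k$ and $N$. The bounds of Theorems \ref{thm:one} and \ref{thm:width} hold for every opposed model whose parameters avoid the zeros of a certain nonzero polynomial. In particular, they hold for a dense set of opposed models with rational data.
\end{corollary}

\begin{proof}
Genericity served only to establish that the returns are distinct, that (i) and (ii) hold, and that the conclusion of Lemma \ref{lem:rank} holds. Consider the finite family of polynomials consisting of all expressions $f^\pi-f^\rho-f^{\pi'}+f^{\rho'}$ and all determinants of order at most $n+1$ whose entries are returns or $1$. Each of the properties just listed depends only on which members of this family vanish. For (i), observe that determinants of order three express the collinearity of points $(f^\pi,f^{\pi'})$. Take the product of the members that are not identically zero.
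\end{proof}

\section{An Example}

The counterexample of \citet{mifrani} has two states and two actions, with
\[
p_t(s_1|s_1,a_1)=\tfrac34,\qquad p_t(s_1|s_1,a_2)=p_t(s_1|s_2,a_1)=p_t(s_1|s_2,a_2)=\tfrac12.
\]
This particular law has a small corrective, whatever the rewards. Suppose $s_1$ is occupied with probability $\mu$ and action $a$ is prescribed there. The next such probability is $\mu_a$, where $\mu_{a_1}=\frac12+\frac\mu4$ and $\mu_{a_2}=\frac12$. Put $W_N(\mu)=\{\mu R_N(s_1)+(1-\mu)R_N(s_2)\}$ and
\[
W_t(\mu)=e\Biggl(\bigcup_{a,b\in A}\Bigl(\{\mu R_t(s_1,a)+(1-\mu)R_t(s_2,b)\}\oplus W_{t+1}(\mu_a)\Bigr)\Biggr).
\]
These are White's equations for a deterministic process with state $\mu$, whose action sequences are the policies of the original model. By Mifrani's result for deterministic dynamics, $W_1(1)=e(V_1(s_1))$. At most $t$ values of $\mu$ occur at epoch $t$, so this corrective has width one and size $O(N^2)$.

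The situation changes when $p_t(s_1|s_1,a_2)$ is lowered from $\frac12$ to $\frac14$.

\begin{theorem}\label{thm:stationary}
Let $p_t(s_1|s_1,a_1)=\frac34$, $p_t(s_1|s_1,a_2)=\frac14$ and $p_t(s_1|s_2,a_1)=p_t(s_1|s_2,a_2)=\frac12$. Let $\gamma\in(0,1)$ be transcendental, and let
\[
R_t(s_1,a_1)=\gamma^{t-1}(1,-1),\qquad R_t(s_1,a_2)=\gamma^{t-1}(-1,1),
\]
all other rewards being zero. Then every corrective of width one has at least $2^{N/2-2}-1$ unions.
\end{theorem}

\begin{proof}
The model is opposed, and only the actions in $s_1$ matter. Record them as a word $\varepsilon\in\{+1,-1\}^{N-1}$, with $+1$ for $a_1$, and write $\varepsilon|_i$ for its prefix of length $i$. The probability $\mu(w)$ of occupying $s_1$ after a word $w$ satisfies
\[
\mu(\emptyset)=1,\qquad\mu(w\alpha)=\tfrac12+\tfrac14\alpha\mu(w)\quad(\alpha=\pm1).
\]
The map $\mu$ is injective on the set of all finite words. Indeed, nonempty words have values in $[\frac14,\frac34]$, and $\mu(w\alpha)-\frac12$ determines $\alpha$ by its sign and $\mu(w)$ by its modulus. Moreover,
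\[
f^\varepsilon=\sum_{i=0}^{N-2}\varepsilon_{i+1}\,\mu(\varepsilon|_i)\,\gamma^i.
\]
Since $\gamma$ is transcendental, we may regard elements of $\mathbb Q(\gamma)$ as Laurent series in $\gamma$. Let $\ord$ denote the exponent of the lowest term. If $\varepsilon\neq\eta$ have longest common prefix $w$, the lowest term of $f^\varepsilon-f^\eta$ is
\begin{equation}\label{eq:lowest}
2\,\varepsilon_{|w|+1}\,\mu(w)\,\gamma^{|w|}.
\end{equation}
In particular $|V|=2^{N-1}$. It suffices to verify the hypotheses of Lemma \ref{lem:count} with $K=2^{N/2+1}$.

Let $\varphi(y)=\lambda y+c$, with $\lambda\neq0$, not be the identity. Let $E$ be the set of words $\varepsilon$ such that $\varphi(f^\varepsilon)=f^{\varepsilon'}$ for some word $\varepsilon'$, and assume $|E|\geq2$. Then $\lambda,c\in\mathbb Q(\gamma)$. Write the lowest term of $\lambda$ as $\pm\theta\gamma^j$ with $\theta>0$. Call $w$ a \emph{fork} if it is the longest common prefix of two distinct members of $E$. If $\varepsilon\in E$ extends a fork $w$, choose $\eta\in E$ on the other branch at $w$. Comparing lowest terms in $\lambda(f^\varepsilon-f^\eta)=f^{\varepsilon'}-f^{\eta'}$ gives
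\begin{equation}\label{eq:fork}
\mu(\varepsilon'|_{|w|+j})=\theta\mu(w).
\end{equation}

Suppose first that $\theta\neq1$. If $w$ and $w\alpha$ are both forks, apply \eqref{eq:fork} to both, with one $\varepsilon\in E$ extending $w\alpha$. For some $\beta=\pm1$ we obtain
\[
\tfrac12+\tfrac14\beta\theta\mu(w)=\theta\bigl(\tfrac12+\tfrac14\alpha\mu(w)\bigr).
\]
Hence $\beta\neq\alpha$ and $\mu(w)=|1-\theta|/\theta$, which holds for at most one $w$. The lengths of the forks along any word thus form a subset of $\{0,\dots,N-2\}$ containing at most one pair of consecutive integers. There are at most $(N+1)/2$ of them. As each fork has two branches, $|E|\leq2^{(N+1)/2}\leq K$.

Suppose next that $\theta=1$. By \eqref{eq:fork} and the injectivity of $\mu$, the word $\varepsilon'$ extends every fork that $\varepsilon$ extends. At most one $\varepsilon\in E$ has $\varepsilon'=\varepsilon$. For the others, let $i(\varepsilon)\in\{0,\dots,N-2\}$ be the length of the longest common prefix of $\varepsilon$ and $\varepsilon'$.

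Take distinct $\varepsilon,\eta\in E$ with $i(\varepsilon)=i(\eta)=i$, and let $w$ be their longest common prefix. Then $|w|\leq i$, so $\varepsilon|_{i+1}\neq\eta|_{i+1}$. By \eqref{eq:lowest} and the injectivity of $\mu$, the series $f^{\varepsilon'}-f^\varepsilon$ and $f^{\eta'}-f^\eta$ both have order $i$, with different lowest coefficients. Their difference is $(\lambda-1)(f^\varepsilon-f^\eta)$. It follows that
\begin{equation}\label{eq:order}
\lambda\neq1\qquad\text{and}\qquad|w|=i-\ord(\lambda-1).
\end{equation}
The three pairs formed from three distinct binary words cannot all have longest common prefixes of the same length. Each value of $i$ is therefore taken at most twice, and $|E|\leq2N-1\leq K$. This proves (i).

Finally, let $\lambda=1$ and $c\neq0$. Then $\theta=1$, and $i(\varepsilon)=\ord c$ for every $\varepsilon\in E$, so \eqref{eq:order} contradicts $|E|\geq2$. Thus no nonzero translation maps two elements of $V$ into $V$. Consequently $V$ contains no sumset of the kind considered in (ii), and that condition holds vacuously.
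\end{proof}

\section{Conclusion}

We set out to learn whether White's equations could be adapted to Markovian policies at a reasonable cost. For generic opposed models they cannot. At width one, exhaustive search over all decision rules but the last is optimal to within $n(k-1)$ unions. For fixed $n$ and $k$, the least size of a corrective is $\Theta(k^{nN})$ at every width below $n$, and $O(N)$ at width $n$.

Two extensions need little further argument. First, Theorems \ref{thm:one} and \ref{thm:stationary} remain true if equations of type (a) may introduce arbitrary vectors of $\mathbb R^2$, such as artificial penalties, provided that the multipliers in (d) are nonnegative. To see this, replace each set by the subset on which the sum of the two components is largest. A union becomes a union or one of its operands, sums and nonnegative multiples are preserved, and $e$ becomes the identity. The last set is unchanged. Taking first components gives a scalar system for $V$ with no more unions.

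Second, the failure of a short system is not confined to exactly opposite criteria. Fix the transition law of a generic opposed model. Consider a White system with nonnegative matrices whose coefficients, including those in (a), do not depend on the rewards, and suppose it is smaller than Theorem \ref{thm:one} or Theorem \ref{thm:width} permits. Deleting the equations of type (e) shows that its last set has the same lower set as a fixed finite family of linear functions of the rewards. Equality with the lower set of $V_1(s_1)$ is therefore a closed condition on the rewards. The condition fails at the generic opposed rewards, because a subset of the line $\{(y,-y)\}$ is determined by its lower set. Hence the system is wrong on a nonempty open set of $\mathbb R^2$-valued rewards.

Our bounds concern exact computation by the operations (a)--(e), and say nothing about approximation or about algorithms that use other operations. Theorem \ref{thm:width} relies on the restriction in (a) and on time-dependent data. We do not know whether width $n$ is also necessary for stationary models with more than two states, or whether the exponent $N/2$ in Theorem \ref{thm:stationary} is sharp.

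\end{document}
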